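# A short proof of the generic uniqueness bounds for L-shaped, frame-shaped and triangular-shaped arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen, Domanov and De Lathauwer showed that the coupled Canonical Polyadic Decomposition (CPD) associated with an L-shaped, frame-shaped or triangular-shaped array of $\delta$ sensors is generically unique if there are at most $\delta-3$ sources and the signal matrix has full column rank. Their proof rests on the generalized trisecant lemma of algebraic geometry. We prove the same bounds directly, for the same noiseless, narrowband, far-field model. If the signal subspace of $R$ generic sources contained a spurious response vector, then the product rule would force a certain matrix to have rank at most $R+2$. An explicit $5\times6$ integer matrix shows that its rank is at least $R+3$. Beyond basic algebra, the only result used without proof is that a nonzero real analytic function vanishes only on a set of measure zero.**

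***Index Terms*—array processing, generic uniqueness, coupled decomposition, shift-invariance, trisecant lemma, derivation.**

## I. Introduction

A basic question about a sensor array is how many sources it can separate. For arrays made of translated copies of one subarray, answers are provided by ESPRIT [9] and by the Canonical Polyadic Decomposition (CPD) [11]. Sørensen, Domanov and De Lathauwer [12] used coupled CPD to treat arrays with several shift-invariances. Their main identifiability result [12, Theorems IV.3, IV.5 and IV.7] states that, for a signal matrix of full column rank, the decomposition is unique for almost all directions of arrival if the number of sources $R$ satisfies the following bound.

| Array | Number of sensors $\delta$ | Bound |
|---|---|---|
| L-shaped | $I_1+I_2-1$ | $R\le I_1+I_2-4$ |
| Frame-shaped | $2I_1+2I_2-4$ | $R\le 2I_1+2I_2-7$ |
| Triangular-shaped | $3M-3$ | $R\le 3M-6$ |

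In each case the bound is $R\le\delta-3$. The proof in [12] checks the hypotheses of [2, Theorem 1], which is in turn deduced from the generalized trisecant lemma. That lemma says that the span of $R$ general points of an irreducible nondegenerate complex projective variety of codimension at least $R$ contains no further point of the variety [1, Proposition 2.6], [3]. The real version in [7] relies on the same lemma.

In this paper we replace this chain of results by two estimates of the rank of one matrix. The upper estimate comes from differentiating a linear relation and comparing the tangent directions at two of its points. This idea is classical. It goes back to Terracini [13] and underlies proofs of the trisecant lemma and its variants, e.g., [4, Proposition IV.3.8]. A geometric proof along these lines has two tasks, and we shorten both.

- One must justify differentiating the unknown extra point. This is usually done with an incidence variety and generic smoothness. We instead apply a derivation to a single identity between complex numbers, so that no point has to move and no smoothness is needed.
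- One must exclude the resulting degeneracy of the tangent spaces. Since the array response consists of monomials, it suffices to evaluate it at $(0,0)$ and $(1,1)$.

No varieties, dimension theory or reduction to curves are involved. The tools themselves are standard: algebraically independent numbers as generic points, and derivations as a way to linearize algebraic relations (see [5, Chapter VIII] and [8]). The reduction of uniqueness to a property of the signal subspace is the one used in MUSIC [10] and in [2]. Our contribution is the resulting short proof. We do not reprove [1] or [2] in their full generality.

Section II describes the model. Section III states identifiability conditions for arrays on a planar lattice, Section IV applies them to the three arrays, and Section V summarizes. The core of the proof is Appendix A.

*Notation:* Bold lower case and bold upper case letters stand for vectors and matrices. We write $\operatorname{range}(\mathbf A)$ for the column space of $\mathbf A$ and $\odot$ for the column-wise Kronecker product. The entries of $\mathbf v$ and the rows of $\mathbf A$ indexed by a set $P$ form $\mathbf v(P)$ and $\mathbf A(P,:)$. Complex numbers $\tau_1,\dots,\tau_l$ are *algebraically independent* if $p(\tau_1,\dots,\tau_l)\ne0$ for every nonzero polynomial $p$ with rational coefficients.

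## II. Coupled CPD model for lattice arrays

### A. Data model

We label the $\delta$ sensors by their lattice coordinates. These form a finite set $\Lambda$ of pairs of nonnegative integers, and we assume throughout that

$$(0,0),\ (1,0),\ (0,1)\in\Lambda. \tag{1}$$

For $\mathbf z=(x,y)\in\mathbb C^2$, the response vector is

$$\mathbf b(\mathbf z)=\left[x^iy^j\right]_{(i,j)\in\Lambda}\in\mathbb C^\delta .$$

A narrowband far-field source with azimuth $\theta_r$ and elevation $\phi_r$ has the *generators* $\mathbf z_r=(x_r,y_r)$ given by

$$x_r=e^{-\sqrt{-1}\,\mathbf k_1^T\mathbf u_r},\quad y_r=e^{-\sqrt{-1}\,\mathbf k_2^T\mathbf u_r},\quad \mathbf u_r=\sin\phi_r\begin{bmatrix}\cos\theta_r\\ \sin\theta_r\end{bmatrix}. \tag{2}$$

Here $\mathbf k_1,\mathbf k_2\in\mathbb R^2$ are the two linearly independent lattice vectors, multiplied by the wavenumber. In the absence of noise, $K$ snapshots of $R$ sources give

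$$\mathbf Y=\mathbf B\mathbf S^T,\qquad \mathbf B=[\mathbf b(\mathbf z_1)\ \dots\ \mathbf b(\mathbf z_R)],\qquad \mathbf S\in\mathbb C^{K\times R}. \tag{3}$$

### B. Link to coupled CPD

A shift-invariance consists of a subarray $P_n\subset\Lambda$ and a shift $\mathbf t_n\in\mathbb Z^2$ such that $P_n+\mathbf t_n\subset\Lambda$. From $N$ shift-invariances we obtain the coupled CPD

$$\mathbf X^{(n)}=\begin{bmatrix}\mathbf Y(P_n,:)\\ \mathbf Y(P_n+\mathbf t_n,:)\end{bmatrix}=\left(\mathbf A^{(n)}\odot\mathbf D^{(n)}\right)\mathbf S^T,\quad n\in\{1,\dots,N\}, \tag{4}$$

where $\mathbf D^{(n)}=\mathbf B(P_n,:)$ and the $r$th column of $\mathbf A^{(n)}$ is $[1,\ x_r^{t_{n1}}y_r^{t_{n2}}]^T$. We assume that every sensor occurs in (4). Stacking the $\mathbf X^{(n)}$ then gives $\boldsymbol\Xi\mathbf B\mathbf S^T$, where $\boldsymbol\Xi$ is a row selection matrix of full column rank.

### C. Definitions of uniqueness

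We call (3) or (4) *unique* if every admissible decomposition of the same data into at most $R$ terms consists of the same (coupled) rank-1 terms, up to order. The admissible decompositions are as follows.

- In (3), the generators and the signal matrix may take any complex values.
- In (4), the factors $\widehat{\mathbf A}^{(n)}$, $\widehat{\mathbf D}^{(n)}$ and $\widehat{\mathbf S}$ may be any complex matrices such that the first row of each $\widehat{\mathbf A}^{(n)}$ consists of ones.

This includes all the constrained decompositions considered in [12, Section IV-A]. Uniqueness is *generic* if it holds for all $(\phi_1,\theta_1,\dots,\phi_R,\theta_R)\in\mathbb R^{2R}$ outside a set of Lebesgue measure zero.

## III. Identifiability conditions

*1) Deterministic condition:* The first theorem excludes spurious response vectors from the signal subspace.

**Theorem III.1.** *Let $\Lambda$ satisfy* (1) *and let $R\le\delta-3$. If $x_1,y_1,\dots,x_R,y_R\in\mathbb C$ are algebraically independent, then*

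i) *$\mathbf B$ has full column rank;*

ii) *every $\mathbf w\in\mathbb C^2$ with $\mathbf b(\mathbf w)\in\operatorname{range}(\mathbf B)$ is one of $\mathbf z_1,\dots,\mathbf z_R$.*

*Proof:* See Appendix A. ∎

*2) Generic condition:* Almost all directions of arrival have algebraically independent generators, so Theorem III.1 yields generic uniqueness of (3). For (4) we also need the shift-invariances to determine the response vector. That is, we require for all $\mathbf v=[v_{ij}]\in\mathbb C^\delta$ and $\lambda_1,\dots,\lambda_N\in\mathbb C$ that

$$\mathbf v(P_n+\mathbf t_n)=\lambda_n\mathbf v(P_n)\ \text{ for all } n\quad\Longrightarrow\quad \mathbf v=v_{00}\,\mathbf b(\lambda_1,\lambda_2). \tag{5}$$

**Theorem III.2.** *Let $\Lambda$ satisfy* (1)*, let the generators be given by* (2)*, and let $\mathbf S$ have full column rank. If $R\le\delta-3$, then* (3) *is generically unique. If in addition* (5) *holds, then* (4) *is generically unique. The exceptional set can be chosen independently of $\mathbf S$.*

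*Proof:* See Appendix B. ∎

## IV. Case studies

It remains to count the sensors and to check (5). In all three cases (1) holds, $\mathbf t_1=(1,0)$ and $\mathbf t_2=(0,1)$.

### A. L-shaped array

Let $I_1,I_2\ge2$. The sensors are $(i,0)$ with $0\le i<I_1$ and $(0,j)$ with $0\le j<I_2$. The coupled CPD in [12, (19)] is (4) with

$$P_1=\{(i,0):0\le i\le I_1-2\},\qquad P_2=\{(0,j):0\le j\le I_2-2\}.$$

**Theorem IV.1** ([12, Theorem IV.3])**.** *For the L-shaped array,* (3) *and* (4) *are generically unique whenever $\mathbf S$ has full column rank and $R\le I_1+I_2-4$.*

*Proof:* We have $\delta=I_1+I_2-1$. The premise of (5) gives $v_{i0}=v_{00}\lambda_1^i$ and $v_{0j}=v_{00}\lambda_2^j$, which is its conclusion. Apply Theorem III.2. ∎

### B. Frame-shaped array

Let $I_1,I_2\ge2$. The sensors are the lattice points on the boundary of the rectangle $[0,I_1-1]\times[0,I_2-1]$. The coupled CPD in [12, (23)] is (4) with

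$$P_1=\{0,\dots,I_1-2\}\times\{0,I_2-1\},\qquad P_2=\{0,I_1-1\}\times\{0,\dots,I_2-2\}.$$

**Theorem IV.2** ([12, Theorem IV.5])**.** *For the frame-shaped array,* (3) *and* (4) *are generically unique whenever $\mathbf S$ has full column rank and $R\le 2I_1+2I_2-7$.*

*Proof:* We have $\delta=2I_1+2I_2-4$. The sensor $(i,j)$ is reached from $(0,0)$ along the frame by $i$ steps $\mathbf t_1$ and $j$ steps $\mathbf t_2$. Hence the premise of (5) gives $v_{ij}=v_{00}\lambda_1^i\lambda_2^j$. Apply Theorem III.2. ∎

### C. Triangular-shaped array

Let each side carry $M\ge3$ sensors and put $m=M-1$. We take the lattice vectors along two sides. The sensors are then the lattice points on the boundary of the triangle with corners $(0,0)$, $(m,0)$ and $(0,m)$. The coupled CPD in [12, (32)–(34)] is (4) with the third shift $\mathbf t_3=(-1,1)$ and

$$\begin{aligned}
P_1&=\{(i,0):0\le i<m\}\cup\{(0,m-1)\},\\
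P_2&=\{(0,j):0\le j<m\}\cup\{(m-1,0)\},\\
P_3&=\{(m-j,j):0\le j<m\}\cup\{(1,0)\}.
\end{aligned}$$

**Theorem IV.3** ([12, Theorem IV.7])**.** *For the triangular-shaped array,* (3) *and* (4) *are generically unique whenever $\mathbf S$ has full column rank and $R\le 3M-6$.*

*Proof:* We have $\delta=3M-3$. The premise of (5) gives

$$v_{i0}=v_{00}\lambda_1^i,\qquad v_{0j}=v_{00}\lambda_2^j,\qquad v_{m-j,j}=v_{00}\lambda_1^m\lambda_3^j .$$

If $v_{00}=0$, then $\mathbf v=\mathbf 0$. Otherwise $v_{01}=\lambda_3v_{10}$ gives $\lambda_2=\lambda_1\lambda_3$, so that $v_{m-j,j}=v_{00}\lambda_1^{m-j}\lambda_2^j$. Thus (5) holds, and Theorem III.2 applies. ∎

### D. Relaxation of the remaining constraint

The following supplement is not needed for the results above. It shows that the three bounds also hold when (4) is read as an unconstrained coupled CPD.

**Theorem IV.4.** *Theorems IV.1–IV.3 remain true if the first rows of the matrices $\widehat{\mathbf A}^{(n)}$ are allowed to be arbitrary.*

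*Proof:* See Appendix C. ∎

## V. Conclusion

For a signal matrix of full column rank, the generic uniqueness bounds of [12] follow from one rank comparison that is the same for all three arrays. The comparison also explains the number $\delta-3$. A spurious source has two generators and can account for only two tangent directions outside the signal subspace. Three spare sensors leave room for a third direction.

## Appendix A: Proof of Theorem III.1

A *derivation* on a subring of $\mathbb C$ is an additive map $D$ into $\mathbb C$ that satisfies $D(ab)=aD(b)+bD(a)$. We apply it to vectors entry by entry. The product rule gives $D(1)=0$ and

$$D\,\mathbf b(\mathbf z)=\mathbf J(\mathbf z)\,D\mathbf z, \tag{6}$$

where $\mathbf J=[\partial\mathbf b/\partial x\ \ \partial\mathbf b/\partial y]$ is the $\delta\times2$ Jacobian matrix. We need the following textbook fact [5, Chapter VIII, §5], and include its proof.

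**Lemma A.1.** *Let $\mathbb F\subset\mathbb C$ be the field generated by algebraically independent numbers $\tau_1,\dots,\tau_l$ and finitely many other numbers. There is a derivation on $\mathbb F$ with $D\tau_1=1$ and $D\tau_2=\dots=D\tau_l=0$.*

*Proof:* On $\mathbb Q(\tau_1,\dots,\tau_l)$ take $D=\partial/\partial\tau_1$. It suffices to extend $D$ from a field $\mathbb K$ to $\mathbb K(\alpha)$. For a polynomial $p$ over $\mathbb K$, let $p^D$ be obtained by applying $D$ to its coefficients. For any $a\in\mathbb C$, the map

$$E(p)=p^D(\alpha)+a\,p'(\alpha)$$

is additive and satisfies $E(pq)=p(\alpha)E(q)+q(\alpha)E(p)$. If $\alpha$ is transcendental over $\mathbb K$, take $a=0$. Otherwise its minimal polynomial $\mu$ has $\mu'(\alpha)\ne0$, and we choose $a$ such that $E(\mu)=0$. Then $E$ vanishes on all multiples of $\mu$.

In both cases $p(\alpha)=0$ implies $E(p)=0$. Hence $D(p(\alpha)):=E(p)$ is a well-defined extension of $D$ to $\mathbb K[\alpha]$, and the quotient rule extends it to $\mathbb K(\alpha)$. ∎

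*Proof of Theorem III.1:* We use two observations.

(a) Distinct monomials are linearly independent functions, so the vectors $\mathbf b(\mathbf z)$ span $\mathbb C^\delta$. Every proper subspace can therefore be enlarged by adjoining some $\mathbf b(\mathbf z)$.

(b) A matrix whose entries are integer polynomials in the generators attains its largest rank at algebraically independent generators. Indeed, a minor that is a nonzero polynomial does not vanish there.

By (a), $\mathbf B$ has rank $R$ for some choice of generators. Hence (b) gives i).

To prove ii), let

$$\mathbf b(\mathbf w)=\mathbf B\mathbf c=\sum_{r=1}^Rc_r\mathbf b(\mathbf z_r). \tag{7}$$

Row $(0,0)$ reads $\sum_r c_r=1$. If only one $c_r$ is nonzero, then it equals $1$, and rows $(1,0)$ and $(0,1)$ give $\mathbf w=\mathbf z_r$. Otherwise we renumber so that $c_1c_2\ne0$, and we derive two incompatible bounds on the rank of

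$$\mathbf H=[\,\mathbf B\ \ \mathbf J(\mathbf z_1)\ \ \mathbf J(\mathbf z_2)\,].$$

*Upper bound:* Let $\mathbb F$ be generated by the $2R$ generators and the entries of $\mathbf w$ and $\mathbf c$. By Lemma A.1, there is a derivation on $\mathbb F$ that sends $x_1$ to $1$ and the other $2R-1$ generators to $0$. Applying it to (7) and using (6), we obtain

$$\mathbf J(\mathbf w)\,D\mathbf w=\mathbf B\,D\mathbf c+c_1\frac{\partial\mathbf b}{\partial x}(\mathbf z_1).$$

Since $c_1\ne0$, the first column of $\mathbf J(\mathbf z_1)$ lies in $\operatorname{range}([\mathbf B\ \ \mathbf J(\mathbf w)])$. The same argument with $y_1$, $x_2$ and $y_2$ in place of $x_1$ puts the other columns of $\mathbf J(\mathbf z_1)$ and $\mathbf J(\mathbf z_2)$ in this space. Hence $\operatorname{rank}(\mathbf H)\le R+2$.

*Lower bound:* We show that $\operatorname{rank}(\mathbf H)\ge R+3$. By (b), it suffices to do so for one choice of generators. Take $\mathbf z_1=(0,0)$ and $\mathbf z_2=(1,1)$. Since $\delta\ge R+3\ge5$, there are two distinct sensors $(i,j)$ and $(i',j')$ besides the three in (1). The corresponding five rows of $[\mathbf b(\mathbf z_1)\ \mathbf J(\mathbf z_1)\ \mathbf b(\mathbf z_2)\ \mathbf J(\mathbf z_2)]$ are

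$$\left[\begin{array}{ccc|ccc}
1&0&0&1&0&0\\
0&1&0&1&1&0\\
0&0&1&1&0&1\\ \hline
0&0&0&1&i&j\\
0&0&0&1&i'&j'
\end{array}\right],$$

and this matrix has rank $5$. By (a), each of the remaining $R-2$ columns $\mathbf b(\mathbf z_3),\dots,\mathbf b(\mathbf z_R)$ can be chosen to raise the rank, as long as the rank is below $\delta$. The resulting rank is at least $\min(\delta,R+3)=R+3$.

The two bounds contradict each other, which proves ii). ∎

## Appendix B: Proof of Theorem III.2

*Algebraic independence is generic:* Let $p$ be a nonzero polynomial in $2R$ variables with rational coefficients. By (2), $|p(x_1,y_1,\dots,x_R,y_R)|^2$ is a real analytic function of the angles on $\mathbb R^{2R}$.

The vector $\mathbf u_r$ ranges over the unit disc, so $(\mathbf k_1^T\mathbf u_r,\mathbf k_2^T\mathbf u_r)$ covers a square around the origin. The $2R$ generators can thus be chosen independently on an arc of the unit circle. A nonzero polynomial does not vanish identically on a product of infinite sets, so our function is not identically zero. Its zero set therefore has measure zero [6].

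There are countably many $p$. Hence the generators are algebraically independent outside a set of measure zero that does not depend on $\mathbf S$. We fix angles outside this set.

*Uniqueness:* Write an admissible decomposition in stacked form as

$$\boldsymbol\Xi\mathbf B\mathbf S^T=\mathbf F\widehat{\mathbf S}^T,$$

where $\mathbf F$ has at most $R$ columns, and where $\boldsymbol\Xi$ is the identity in the case of (3). By Theorem III.1 i), the left-hand side has rank $R$. Thus $\mathbf F$ has exactly $R$ columns, and they form a basis of $\operatorname{range}(\boldsymbol\Xi\mathbf B)$. Each column is therefore $\boldsymbol\Xi\mathbf v$ for some nonzero $\mathbf v\in\operatorname{range}(\mathbf B)$.

This $\mathbf v$ is a multiple of some $\mathbf b(\mathbf w)$. For (3) this holds by definition. For (4), the $n$th block of $\boldsymbol\Xi\mathbf v$ has the form $[1,\ \lambda_n]^T\otimes\widehat{\mathbf d}^{(n)}$, so (5) applies. By Theorem III.1 ii), $\mathbf v$ is a multiple of a column of $\mathbf B$.

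The columns of $\mathbf F$ are linearly independent, so $\mathbf F=\boldsymbol\Xi\mathbf B\boldsymbol\Pi\boldsymbol\Delta$ for a permutation matrix $\boldsymbol\Pi$ and a nonsingular diagonal matrix $\boldsymbol\Delta$. Cancelling $\boldsymbol\Xi\mathbf B$ gives $\widehat{\mathbf S}=\mathbf S\boldsymbol\Pi\boldsymbol\Delta^{-1}$. The two decompositions thus have the same terms. ∎

## Appendix C: Proof of Theorem IV.4

We follow Appendix B. The nonzero vector $\mathbf v\in\operatorname{range}(\mathbf B)$ is now only known to satisfy

$$\operatorname{rank}(\mathbf V_n)\le1,\qquad \mathbf V_n=[\mathbf v(P_n)\ \ \mathbf v(P_n+\mathbf t_n)],\quad n\in\{1,\dots,N\}.$$

We must again show that $\mathbf v$ is a multiple of a column of $\mathbf B$. It suffices to find scalars $\lambda_n$ as in the premise of (5). Such a $\lambda_n$ exists whenever $\mathbf v(P_n)\ne\mathbf 0$ or $\mathbf V_n=\mathbf 0$.

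Let $h_0,\dots,h_l$ be the entries of $\mathbf v$ along one side of the array. The rank condition gives $h_k^2=h_{k-1}h_{k+1}$ for $0<k<l$. Hence

$$h_0=0\quad\Longrightarrow\quad h_0=\dots=h_{l-1}=0. \tag{8}$$

*L-shaped array:* If $v_{00}=0$, then by (8) $\mathbf v$ vanishes at $\delta-2\ge R$ sensors. Any $R$ rows of $\mathbf B$ form a nonsingular matrix, by (a) and (b) of Appendix A applied to these $R$ monomials. This would force $\mathbf v=\mathbf 0$. Hence $v_{00}\ne0$, and $\lambda_1,\lambda_2$ exist because $(0,0)\in P_1\cap P_2$.

*Frame-shaped and triangular-shaped arrays:* By (8), $\mathbf v$ is nonzero at some corner. We can move this corner to $(0,0)$ by composing the following relabelings of the sensors.

| Array | Image of $(i,j)$ | New generators |
|---|---|---|
| Frame | $(I_1-1-i,\ j)$ | $(1/x,\ y)$ |
| Frame | $(i,\ I_2-1-j)$ | $(x,\ 1/y)$ |
| Triangle | $(j,\ i)$ | $(y,\ x)$ |
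| Triangle | $(m-i-j,\ j)$ | $(1/x,\ y/x)$ |

Each relabeling permutes the matrices $\mathbf V_n$, up to the order of their rows and columns. It turns $\mathbf b(x,y)$ into a nonzero multiple of the response vector of the new generators. These are again algebraically independent, because distinct monomials in them are distinct Laurent monomials in the old generators. We may therefore assume that $v_{00}\ne0$, so that $\lambda_1$ and $\lambda_2$ exist. This settles the frame.

For the triangle we also need $\lambda_3$. If $v_{10}$ or $v_{01}$ is nonzero, we interchange the axes if necessary to obtain $v_{10}\ne0$. Then $\lambda_3$ exists because $(1,0)\in P_3$. If both entries vanish, then $\lambda_1=\lambda_2=0$, and hence $v_{m0}=v_{0m}=0$. By (8), $\mathbf v$ vanishes on the third side, so $\mathbf V_3=\mathbf 0$. ∎
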